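# Sequential Estimation of Shared Parameters in Networks: No Pointwise Optimality, and the Optimal Cost Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network estimate overlapping sets of parameters, one measurement at a time, under the cost of Sihag, Heydari and Tajer: local posterior risk, plus a disagreement penalty, plus $c$ per measurement. Their strategy was claimed to be weakly asymptotically pointwise optimal. This paper treats regular models in which each agent's posterior uses only its own measurements and at least one parameter is shared. The claim is shown to fail: no strategy is pointwise optimal within any constant factor. The best possible tail of the cost is then determined for every such network. In the limit $c\to0$, the probability that the cost exceeds $R\sqrt c$ can be made at most $\exp(-(1-o(1))R^2/(8M))$ as $R\to\infty$, and no strategy has a larger exponent. Here $M$ is a generalized maximum cut of the network. Among policies with convergent sampling proportions, the best exponent is given by the semidefinite relaxation of $M$. The optimal policy therefore gains exactly the integrality gap, which is at most $\pi/2$ and can exceed $1.138$. Deciding whether there is a gain is NP-hard, even for Gaussian agents observing one scalar.**

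## I. INTRODUCTION

When several sensors monitor the same quantity, their reports should be accurate and should also agree. Sihag, Heydari and Tajer [1] formalized this requirement in a sequential setting. A controller selects one agent at a time, pays $c$ per measurement, and upon stopping pays the agents' posterior risks and their squared disagreements. The study in [1] asserts that, under its control policy, $t$ times the estimation cost at time $t$ converges to a constant determined by the true parameters. It concludes that, with probability tending to one as $c\to0$, its strategy is within a factor $1+\epsilon$ of any competitor.

Guarantees of this type originate with Bickel and Yahav [2]. They were extended to controlled sampling with separate parameters in [3], and with common parameters in [4]. The later study in [5] treats shared and private parameters under constraints on the posterior cost. In these works the estimation cost is a posterior risk, which concentrates. A disagreement penalty has the same order as the posterior risk but remains random in the limit.

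This paper determines what can be guaranteed in its presence. We assume a regular model, local posteriors based on each agent's own data, and at least one shared parameter. There are three results.

1. No strategy is pointwise optimal within any constant factor, even against fixed sample sizes (Theorem 1).
2. The optimal tail exponent of the limiting normalized cost is $1/(8M)$, where $M$ is the largest disagreement possible when each agent errs by at most one standard unit. It is attained by the stopping rule of [1] with a new control policy (Theorem 2).
3. For policies whose sampling proportions converge, $M$ is replaced by its semidefinite relaxation (Theorem 3). The particular proportions of [1] can lose a factor of order $\sqrt K$ in the exponent with $K$ agents (Section V).

The comparison of adaptive and static exponents has mainly been studied for selecting the best of several populations. The static exponent is given in [6], adaptive rules are analyzed in [7], and [8] and [9] show that adaptivity can improve on equal allocation. The distinction here is that the adaptive optimum is found exactly for each network, and its gain over the best static allocation is identified as an integrality gap.

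Our converses use the change-of-measure method standard in that literature [10]. The policy uses the least-mean-squares recursion and its energy inequality, as in [11]. The bounds on the integrality gap rest on [12]–[14]. The main new ingredient is the allocation inequality of Lemma 1.

## II. MODEL AND FORMULATION

### A. Data Model

There are $K$ agents and a parameter vector $X\in\mathbb R^d$ with a prior of finite variance. Agent $i$ observes the coordinates in a nonempty set $\mathcal I_i$, and $\mathcal S_j$ is the set of agents observing $X_j$. For $\theta\in\mathbb R^d$, let $\theta^i$ be its restriction to $\mathcal I_i$. **Throughout, $|\mathcal S_j|\ge2$ for some $j$.**

Agent $i$ has a sequence of i.i.d. measurements with density $f_i(\cdot\mid X^i)$, and the sequences are independent given $X$. We write $\mathbb P$ for their law at a fixed true value $X$. A *strategy* $S$ specifies, for each $c>0$, a control policy and a stopping time $T$. Both may use all past measurements and an independent random seed. Let $n_i(t)$ be the number of measurements taken from agent $i$ by time $t$.

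The *local posterior* of agent $i$ after $n$ measurements is proportional to the prior of $X^i$ times the likelihood of those measurements. Denote its mean by $m^i(n)$ and its covariance by $C_i(n)$, and set $V_i(n)\triangleq\operatorname{tr}C_i(n)$.

**Remark 1.** In [1], local expectations are also conditioned on the selection sequence, but are evaluated through the agent's own Fisher information. Accordingly, our agents draw no inference from the selection sequence. In the Gaussian model below, the policy of [1] does not depend on the data, so the refutation of its claims does not depend on this convention.

We assume the following regularity at the true $X$.

**A1)** Each $f_i$ is differentiable in quadratic mean, with nonsingular Fisher information $\Sigma_i^{-1}$. Let $\xi^i_n$ be $\Sigma_i$ times the score of the $n$th measurement, so that $\xi^i_n$ has mean zero and covariance $\Sigma_i$.

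**A2)** Almost surely, $V_i(n)>0$ for all $n\ge0$, $\ nC_i(n)\to\Sigma_i$, and
$$n\,(m^i(n)-X^i)=\sum_{l\le n}\xi^i_l+o(\sqrt n).$$

These conditions express the usual efficiency of Bayes estimators. They hold in the *Gaussian model*, where the priors are Gaussian and a measurement is $X^i$ plus $\mathcal N(0,\Sigma_i)$ noise. There $\xi^i_n$ is the noise, and $m^i(n)$ is within $O(1/n)$ of the sample mean. This model includes the experiments of [1].

Set $v_i\triangleq\operatorname{tr}\Sigma_i$ and $r\triangleq\sum_i|\mathcal I_i|$. Let $\langle x,x'\rangle_i\triangleq x^T\Sigma_i^{-1}x'$, with norm $\|\cdot\|_i$.

### B. Problem Formulation

The estimation cost of [1] is
$$\sum_i\sum_{j\in\mathcal I_i}\mathbb E_i\big[(X_j-\hat X^i_j)^2\big]+\frac12\sum_j\sum_{i,k\in\mathcal S_j}(\hat X^i_j-\hat X^k_j)^2,$$
where $\mathbb E_i$ is the local posterior expectation. Let $\bar m_j$ be the average of $m^i_j$ over $i\in\mathcal S_j$. The cost is minimized by $\hat X^i_j=\bar m_j+(m^i_j-\bar m_j)/(1+|\mathcal S_j|)$. These are the estimators of [1], and all strategies below use them. Substitution gives the estimation cost
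$$J(t)=\sum_iV_i(n_i(t))+D\big(m^1(n_1(t)),\dots,m^K(n_K(t))\big),\tag{1}$$
where, for $z=(z^1,\dots,z^K)$ with $z^i\in\mathbb R^{\mathcal I_i}$,
$$D(z)\triangleq\sum_j\frac1{1+|\mathcal S_j|}\sum_{i,k\in\mathcal S_j,\ i<k}(z^i_j-z^k_j)^2 .\tag{2}$$
The total cost is $\bar J(S)\triangleq J(T)+cT$, and is infinite if $T=\infty$.

Define
$$M\triangleq\max\{D(z):\ \|z^i\|_i\le1\text{ for all }i\}>0.\tag{3}$$
Let $\kappa_i$ be the same maximum over vectors supported on block $i$. We use two properties of $D$:
$$D\big(z-(\theta^1,\dots,\theta^K)\big)=D(z)\quad\text{for all }\theta\in\mathbb R^d,\tag{4}$$
$$D(z)\le2\sum_i\kappa_i\|z^i\|_i^2.\tag{5}$$
The second follows by applying $(x-x')^2\le2x^2+2x'^2$ to each term of (2).

## III. SEQUENTIAL DECISION RULES

### A. Allocation Design

The policy maintains a prediction $w$ of the agents' final local estimates and converts it into sampling weights. The next lemma supplies the weights. They work for every value $\theta$ of the unknown parameter.

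**Lemma 1.** *For every $w=(w^1,\dots,w^K)$ there is $y\in\mathbb R_+^K$ with $\sum_iy_i\le M$ such that*
$$D(z)\le\sum_iy_i\big(\|z^i-\theta^i\|_i^2+\|z^i-w^i\|_i^2\big)\quad\text{for all }z,\theta.\tag{6}$$

*Proof.* Let $(z,\theta)$ be any finitely supported random pair. Put $x^i=z^i-\theta^i$, $a=\mathbb Ex$, and
$$\beta=\max_i\mathbb E\big(\|x^i\|_i^2+\|z^i-w^i\|_i^2\big).$$
We first show that $\mathbb ED(z)\le M\beta$.

Write $\operatorname{Var}x^i=\mathbb E\|x^i-a^i\|_i^2$, and likewise for $z^i$. Then $\operatorname{Var}x^i+\operatorname{Var}z^i\le\beta-\|a^i\|_i^2$. By (4), $D(z)=D(x)$ and $D(z-\mathbb Ez)=D(x-a)$. Hence (5) gives
$$\begin{aligned}\mathbb ED(z)&=D(a)+\tfrac12\mathbb ED(x-a)+\tfrac12\mathbb ED(z-\mathbb Ez)\\&\le D(a)+\sum_i\kappa_i(\beta-\|a^i\|_i^2).\end{aligned}\tag{7}$$

Let $g_i$ be a unit vector supported on block $i$ with $D(g_i)=\kappa_i$. The equation $\|a^i+tg_i\|_i^2=\beta$ has roots $t_-\le0\le t_+$ with $-t_-t_+=\beta-\|a^i\|_i^2$. Choose independent mean-zero variables $t_i$ supported on these roots, so that $\mathbb Et_i^2=\beta-\|a^i\|_i^2$. The right side of (7) then equals $\mathbb ED(a+\sum_it_ig_i)$. Every block of $a+\sum_it_ig_i$ has squared norm $\beta$, so this is at most $M\beta$.

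Consequently, the convex hull of the vectors
$$\Big(M\big(\|z^i-\theta^i\|_i^2+\|z^i-w^i\|_i^2\big)-D(z)\Big)_{i\le K},$$
taken over all $(z,\theta)$, does not meet the open negative orthant. Separation gives a probability vector $q$ having nonnegative inner product with each of them. Take $y=Mq$. ∎

Condition (6) says that a quadratic polynomial, with coefficients affine in $y$, is nonnegative. It is a linear matrix inequality of size $r+d+1$. Let $y(w)$ minimize $\sum_iy_i$ over $y\ge0$ subject to (6), with ties broken by least Euclidean norm. Since $D\not\equiv0$, we can define
$$q(w)\triangleq y(w)\Big/\sum_iy_i(w).$$
Then (6) holds with $Mq(w)$ in place of $y$. Computing $q(w)$ is a semidefinite program and does not require $M$.

### B. Stopping Rule and Control Policy

Let $b\triangleq\lceil c^{-1/2}\rceil$. The strategy $S^*$ is as follows.

1) **Control Policy:** Sampling proceeds in rounds. Agent $i$ takes $\nu^i_k$ measurements in round $k$, and $N^i_k\triangleq\sum_{l\le k}\nu^i_l$.

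In round $0$, take $\nu_0^i=b$ and set $w^i_1=u^i_0=m^i(b)$. From then on, compute $q(\cdot)$ with $\Sigma_i$ replaced by $\hat\Sigma_i\triangleq bC_i(b)$, or by the identity if that matrix is singular. In round $k\ge1$, set
$$\nu^i_k=\big\lceil b\max\{q_i(w_k),2^{-k}\}\big\rceil,\tag{8}$$
take these measurements in a fixed order, and update
$$u^i_k=\frac{N^i_k\,m^i(N^i_k)-N^i_{k-1}\,m^i(N^i_{k-1})}{\nu^i_k},\qquad w^i_{k+1}=w^i_k+\frac{\nu^i_k}{b}\,(u^i_k-w^i_k).\tag{9}$$
Thus $u^i_k$ is essentially the estimate from round $k$ alone.

2) **Stopping Time:** As in [1] and [2],
$$T^*\triangleq\inf\{t:\ J(t)\le c(t+1)\}.\tag{10}$$

The policy satisfies the following inequality on every sample path.

**Lemma 2.** *Let $m$ be the vector of local posterior means after round $k\ge1$. With the norms and the constant $\hat M$ of (3) computed from $\hat\Sigma_i$,*
$$kb\,D(m)\le\hat M\sum_{l=0}^k\sum_i\nu^i_l\,\|u^i_l-X^i\|_i^2 .\tag{11}$$

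*Proof.* Apply (6) with $z=m$, $\theta=X$ and $w=w_l$, and sum over $1\le l\le k$. Since $\nu^i_l\ge bq_i(w_l)$,
$$kb\,D(m)\le\hat M\sum_i\sum_{l=1}^k\nu^i_l\big(\|m^i-X^i\|_i^2+\|w^i_l-m^i\|_i^2\big).\tag{12}$$
Fix $i$ and drop it from the notation. Since $\nu_l\le b$, convexity and (9) give
$$\nu_l\|w_l-m\|^2\le\nu_l\|u_l-m\|^2+b\|w_l-m\|^2-b\|w_{l+1}-m\|^2 .$$
Summing, and using $w_1=u_0$ and $\nu_0=b$, yields
$$\sum_{l=1}^k\nu_l\|w_l-m\|^2\le\sum_{l=0}^k\nu_l\|u_l-m\|^2.$$
Finally, $m$ is the average of $u_0,\dots,u_k$ with weights $\nu_l$, so
$$\sum_{l=0}^k\nu_l\big(\|m-X\|^2+\|u_l-m\|^2\big)=\sum_{l=0}^k\nu_l\|u_l-X\|^2 .$$
Substituting into (12) proves (11). ∎

## IV. PERFORMANCE ANALYSIS

### A. Main Results

All statements assume the model of Section II, including A1, A2 and a shared parameter. In [1], a strategy $S$ is called weakly asymptotically pointwise optimal if $\mathbb P(\bar J(S)>\rho\bar J(S'))\to0$ as $c\to0$, for every $\rho>1$ and every $S'$.

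**Theorem 1.** *For every strategy $S$ and every $\rho\ge1$, there is a strategy $S'$, taking a predetermined number of measurements from each agent, such that*
$$\limsup_{c\to0}\mathbb P\big(\bar J(S)>\rho\,\bar J(S')\big)>0 .$$

Large costs thus cannot be excluded, and we ask how unlikely they can be made.

**Definition 1.** *The limiting tail and the cost exponent of $S$ are*
$$\Psi_S(R)\triangleq\limsup_{c\to0}\mathbb P\big(\bar J(S)>R\sqrt c\big),\qquad\Gamma(S)\triangleq\liminf_{R\to\infty}\frac{-\log\Psi_S(R)}{R^2}.$$

The convergence asserted in [1, Theorem 1] would give $\Gamma=\infty$.

**Theorem 2.** *Every strategy satisfies $\Gamma(S)\le 1/(8M)$, and $\Gamma(S^*)=1/(8M)$.*

Call a control policy *convergent* if it does not depend on $c$ and, when run indefinitely, satisfies $n_i(t)/t\to p_i>0$ almost surely. The vector $p$ is nonrandom but may depend on $X$. The policy of [1] is convergent whenever its estimated Fisher matrices converge to the true ones, and in particular in the Gaussian model. Define
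$$\Lambda(p)\triangleq\max_{z\ne0}\frac{D(z)}{\sum_ip_i\|z^i\|_i^2},\qquad\overline M\triangleq\max\{\mathbb ED(z):\ \mathbb E\|z^i\|_i^2\le1\text{ for all }i\}.$$
The last maximum is over random vectors. It is the semidefinite relaxation of (3).

**Theorem 3.** *Consider a convergent policy with proportions $p$.*

*(a) $tJ(t)$ converges in law to the nonconstant variable $\sum_iv_i/p_i+D(G)$, where the $G^i\sim\mathcal N(0,\Sigma_i/p_i)$ are independent.*

*(b) With any stopping rule, $\Gamma\le1/(8\Lambda(p))$. Equality holds for the rule (10).*

*(c) $\inf_p\Lambda(p)=\overline M$, and $M\le\overline M\le\frac\pi2M$.*

Part (a) contradicts [1, Theorem 1]. Parts (b) and (c) show that the exponent of $S^*$ is exactly $\overline M/M$ times the supremum over convergent policies.

In the proofs we use $L(S)\triangleq b\bar J(S)$ in place of $\bar J(S)/\sqrt c$. This leaves $\Gamma$ unchanged, since $b^2c\to1$. Also, $b^2c\ge1$ gives $L(S)\ge bJ(T)+T/b$.

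### B. Local Alternatives

Fix an integer $H$ and functions $a^i:(0,H]\to\mathbb R^{\mathcal I_i}$ that are constant on each interval $(l-1,l]$. Let $\mathbb Q$ be the law under which the $n$th measurement of agent $i$, for $n\le Hb$, has parameter $X^i+a^i(n/b)/\sqrt b$. All other measurements and the seed are unchanged. Define
$$e^i(s)\triangleq\sqrt b\,\big(m^i(\lceil sb\rceil)-X^i\big),\qquad\varphi^i(s)\triangleq\frac1s\int_0^sa^i .$$
By (4), when agent $i$ has $s_ib$ measurements, $bD(m)=D(e^1(s_1),\dots,e^K(s_K))$. Let $W^i$ be independent Brownian motions with covariances $\Sigma_i$.

**Lemma 3.** *As $c\to0$, the following hold for each fixed $\eta\in(0,1]$.*

*(i) $\mathbb P$ and $\mathbb Q$ are mutually contiguous.*

*(ii) Under $\mathbb Q$, the processes $e^i-\varphi^i$ converge jointly in law, in the uniform norm on $[\eta,H]$, to $W^i(s)/s$.*

*(iii) For integers $0\le k_i\le H$, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ for the first $k_ib$ measurements of each agent converges under $\mathbb Q$ to $\mathcal N(\mathcal E/2,\mathcal E)$, where $\mathcal E=\sum_i\int_0^{k_i}\|a^i\|_i^2$.*

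*(iv) $b\min_{n\le\eta b}V_i(n)\to v_i/\eta$ in probability under both laws.*

*Proof.* Let $W^i_b(s)=b^{-1/2}\sum_{n\le sb}\xi^i_n$. Apply local asymptotic normality [15, Theorem 7.2] to each of the finitely many blocks of $b$ measurements. The log-likelihood ratio in (iii) equals
$$\sum_i\int_0^{k_i}\langle a^i,dW_b^i\rangle_i-\mathcal E/2+o_{\mathbb P}(1).$$
By Donsker's theorem, $W^i_b$ converges to $W^i$ under $\mathbb P$. Le Cam's first lemma gives (i). His third lemma [16, Section 3.10] and the Cameron–Martin formula show that under $\mathbb Q$ the limit is $W^i(s)+\int_0^sa^i$, which gives (iii).

By A2, $e^i(s)-W^i_b(s)/s\to0$ uniformly on $[\eta,H]$ in $\mathbb P$-probability. Also by A2, (iv) holds under $\mathbb P$, because $nV_i(n)\to v_i$ and each $V_i(n)$ is positive. Contiguity transfers both facts to $\mathbb Q$. ∎

### C. Proof of Theorem 1

We construct two alternatives. In each, all agents agree at some fixed sample sizes. The strategy must forgo one of these opportunities before it can tell the alternatives apart.

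Relabel so that agents $1$ and $2$ share $X_1$. Only that coordinate is perturbed. The table lists the values of $a^i_1/\lambda$ on $(0,1]$, $(1,2]$, $(2,3]$ and $(3,H]$.

| | Agent 1 | Agent 2 | Other agents in $\mathcal S_1$ |
|---|---|---|---|
| $\mathbb Q^+$ | $1,\,5,\,3,\,3$ | $-1,\,-5,\,9,\,1$ | $1,\,-2,\,-2,\,0$ |
| $\mathbb Q^-$ | $1,\,5,\,-9,\,-1$ | $-1,\,-5,\,-3,\,-3$ | $1,\,-2,\,-2,\,0$ |

Let $S^+$ take $3b$ measurements from agent $2$ and $b$ from every other agent. Let $S^-$ take $b$ from agent $2$ and $3b$ from every other agent. Under $\mathbb Q^\pm$, at the sample sizes $s_ib$ of $S^\pm$, we have $\varphi^i_1(s_i)=\pm\lambda$ for all $i\in\mathcal S_1$. By (4) and Lemma 3, $L(S^\pm)$ converges in law under $\mathbb Q^\pm$ to
$$\sum_i(v_i/s_i+s_i)+D\big((W^i(s_i)/s_i)_i\big).$$
This law involves neither $\lambda$ nor $H$. Choose $B$ so that each of the two limits is below $B$ with probability at least $7/8$.

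Fix an integer $H\ge\max\{4,\rho B\}$, and set $\eta=\min\{1,\min_iv_i/(2H)\}$. Choose $\lambda$ so large that $\lambda^2>(K+1)H$ and that, with probability at least $7/8$,
$$\sup_{\eta\le s\le H}|W^i_1(s)|/s<\lambda/2\quad\text{for }i=1,2.$$

Let $F^+$ be the event that, in the run of $S$, agent $2$ is not the first of agents $1,2$ to reach $2b$ measurements. This includes the case that neither does. Define $F^-$ likewise with agent $1$. These two events cover the sample space. They are determined by the seed, the first $2b$ measurements of agents $1$ and $2$, and the other agents' measurements. These data have the same law under $\mathbb Q^+$ and $\mathbb Q^-$, so
$$\mathbb Q^+(F^+)+\mathbb Q^-(F^-)\ge1.$$
Along a sequence $c\to0$, one of the terms is at least $1/2$. We treat the first; the second is its mirror image.

Put $s_i=n_i(T)/b$. If $T>Hb$, then $L(S)>H$. By Lemma 3(iv), the same holds if $\min\{s_1,s_2\}<\eta$, outside an event of vanishing probability. Otherwise $s_1,s_2\in[\eta,H]$, and on $F^+$ one of the following holds:

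- $s_2<2$, so that $\varphi^1_1(s_1)\ge\lambda$ and $\varphi^2_1(s_2)\le-\lambda$;
- $s_1\ge2$, so that $\varphi^1_1(s_1)=3\lambda$ and $\varphi^2_1(s_2)\le\lambda$.

By Lemma 3(ii), outside an event of probability at most $1/8+o(1)$, both cases give $e^1_1(s_1)-e^2_1(s_2)\ge\lambda$. Then $L(S)\ge\lambda^2/(K+1)>H$. Hence, along the sequence,
$$\mathbb Q^+\big(L(S)>\rho L(S^+)\big)\ge\tfrac12-\tfrac18-\tfrac18-o(1).$$
By contiguity, the $\mathbb P$-probability of this event does not tend to zero. ∎

### D. A Converse for the Exponent

The next lemma gives the upper bounds on $\Gamma$ in both Theorems 2 and 3. Write $D(\cdot,\cdot)$ for the symmetric bilinear form of $D$.

**Lemma 4.** *Let $h$ satisfy $D(h)>0$ and, for some $y\in\mathbb R_+^K$,*
$$D(h,z)=\sum_iy_i\langle h^i,z^i\rangle_i\quad\text{for all }z.\tag{13}$$
*Suppose that for every fixed $H$, with $\mathbb P$-probability tending to one, the strategy $S$ satisfies*
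$$\sum_in_i(t)\|h^i\|_i^2\le t+b\quad\text{for all }t\le\min\{T,Hb\}.\tag{14}$$
*Then $\Gamma(S)\le1/(8D(h))$.*

*Proof.* **Step 1: an alternative with persistent disagreement.** By Brownian scaling, $\sqrt\eta\,\sup_{s\ge\eta}\|W^i(s)\|_i/s$ is finite and has a law independent of $\eta$. So there is $C_0$ such that, for every $\eta$, with probability at least $3/4$,
$$\sup_{s\ge1}\frac{\|W^i(s)\|_i}{s}<C_0\quad\text{and}\quad\sup_{s\ge\eta}\frac{\|W^i(s)\|_i}{s}<\frac{C_0}{\sqrt\eta}\quad\text{for all }i.$$
Let $C=C_0/\min\{\|h^i\|_i:h^i\ne0\}$. For large $\lambda$, set
$$\delta=(\lambda-C)^2D(h),\qquad H=\lceil4\delta\rceil,\qquad\eta=\min_iv_i/(2H),$$
and let $\mathbb Q$ correspond to
$$a^i(s)=\big(\lambda+\lambda^{3/2}\mathbf 1\{s\le1\}\big)h^i.$$
Then $\varphi^i(s)=(\lambda+\lambda^{3/2}\min\{1,1/s\})h^i$. Since $\eta^{-1/2}=O(\lambda)$, we have $C\eta^{-1/2}\le\lambda^{3/2}$ for large $\lambda$.

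By Lemma 3, for small $c$ there is an event $\mathcal G$ with $\mathbb Q(\mathcal G)\ge1/2$ on which (14) holds, $bV_i(n)\ge H$ for all $i$ and $n\le\eta b$, and
$$\langle h^i,e^i(s)\rangle_i\ge(\lambda-C)\|h^i\|_i^2\quad\text{for all }i\text{ and }s\in[\eta,H].$$
On $\mathcal G$, by (13), every vector $e=(e^i(s_i))_i$ with all $s_i\in[\eta,H]$ satisfies $D(h,e)\ge(\lambda-C)D(h)$. The Cauchy–Schwarz inequality then gives $D(e)\ge\delta$.

**Step 2: the cost under this alternative.** Let $T'=\min\{T,Hb\}$ and $\tau=T'/b$. Let $L'=L(S)$ if $T\le Hb$, and $L'=H$ otherwise. Thus $L'\le L(S)$. On $\mathcal G$,
$$L'\ge\max\{\delta,\,2\sqrt{\delta\tau}\}.\tag{15}$$
Indeed, if $T>Hb$ or some $n_i(T)<\eta b$, then $L'\ge H$, which suffices since $H\ge4\delta$ and $H\ge\tau$. Otherwise $L'\ge\delta+\tau$.

**Step 3: fixing the sample sizes.** For $k\in\{0,\dots,H\}^K$, put $|k|=\sum_ik_i$ and
$$R_k=\max\Big\{\delta,\ 2\sqrt{\delta\,(|k|-K)_+}\Big\}.$$
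Let $E_k$ be the event that $\lceil n_i(T')/b\rceil=k_i$ for all $i$ and $L'\ge R_k$. It is determined by the seed and the first $k_ib$ measurements of each agent $i$.

If $\lceil n_i(T')/b\rceil=k_i$ for all $i$, then $|k|-K\le\tau\le|k|$. So by (14) and (15), $\mathcal G$ is covered by those $E_k$ for which
$$\sum_ik_i\|h^i\|_i^2\le|k|+1+\sum_i\|h^i\|_i^2.$$
One such $k$ therefore has $\mathbb Q(E_k)\ge\frac12(H+1)^{-K}$ along a sequence $c\to0$. For this $k$, the quantity in Lemma 3(iii) satisfies
$$\mathcal E\le\lambda^2|k|+O(\lambda^3)\le\frac{\lambda^2R_k^2}{4\delta}+O(\lambda^3)=(1+o(1))\frac{R_k^2}{4D(h)}.\tag{16}$$
Here $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$. The last step uses $R_k^2\ge\delta^2$, which has order $\lambda^4$.

**Step 4: changing the measure.** Let $\ell$ be the log-likelihood ratio of Lemma 3(iii), and let $x=\mathcal E/2+\lambda\sqrt{\mathcal E}+1$. Then
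$$\mathbb P(E_k)\ge e^{-x}\big(\mathbb Q(E_k)-\mathbb Q(\ell>x)\big),\qquad\limsup_{c\to0}\mathbb Q(\ell>x)\le e^{-\lambda^2/2}.$$
Since $(H+1)^K$ is polynomial in $\lambda$, and $\lambda=o(R_k)$, (16) gives
$$\limsup_{c\to0}\mathbb P\big(L(S)\ge R_k\big)\ge\exp\Big(-(1+o(1))\frac{R_k^2}{8D(h)}\Big).$$
As $\lambda\to\infty$ we have $R_k\to\infty$, which proves the lemma. ∎

### E. Proof of Theorem 2

*Converse.* Let $h$ attain (3). By Cauchy–Schwarz, $h$ also maximizes the linear function $D(h,\cdot)$ over the product of unit balls. Hence the $i$th block of this function is a nonnegative multiple of $\langle h^i,\cdot\rangle_i$, which is (13). Since $\|h^i\|_i\le1$, every strategy satisfies (14). Lemma 4 gives $\Gamma(S)\le1/(8M)$.

*Achievability.* Fix $k$ and run the policy through round $k$, ignoring the stopping rule. By (8), this round ends at a time $t_k$ with
$$kb\le t_k\le(k+2K)b+kK.$$
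Let $Z_k$ be the double sum in (11). By A2, $\nu^i_l(u^i_l-X^i)$ is the sum of the variables $\xi^i_n$ from round $l$, up to $o(\sqrt b)$. Given the earlier rounds, these variables are i.i.d. and independent across agents, and their number $\nu^i_l\ge2^{-k}b$ is fixed.

Applying the central limit theorem conditionally, round by round, shows that the vectors $\sqrt{\nu^i_l}\,(u^i_l-X^i)$ converge jointly to independent $\mathcal N(0,\Sigma_i)$ vectors. Since $\hat\Sigma_i\to\Sigma_i$ and hence $\hat M\to M$, the product $\hat MZ_k$ converges in law to $M\chi^2_{(k+1)r}$.

If $T^*>t_k$, then $bJ(t_k)>bc\,t_k\ge k$. Every agent has at least $b$ measurements. So, with probability tending to one, the variances contribute at most $v\triangleq1+\sum_iv_i$ to $bJ(t_k)$. Lemma 2 and the Chernoff bound give, for every $\epsilon\in(0,1)$,
$$\begin{aligned}\limsup_{c\to0}\mathbb P(T^*>t_k)&\le\mathbb P\big(M\chi^2_{(k+1)r}\ge k(k-v)\big)\\&\le\epsilon^{-(k+1)r/2}\exp\Big(-(1-\epsilon)\frac{k(k-v)}{2M}\Big).\end{aligned}\tag{17}$$
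If $T^*\le t_k$, then (10) gives $\bar J(S^*)\le c(2t_k+1)$, which is below $(2k+4K+1)\sqrt c$ for small $c$. Thus (17) bounds $\Psi_{S^*}(2k+4K+1)$. Since $\Psi_{S^*}$ is nonincreasing, letting $k\to\infty$ and then $\epsilon\to0$ gives $\Gamma(S^*)\ge1/(8M)$. ∎

### F. Proof of Theorem 3

(a) By A2, Donsker's theorem and $n_i(t)/t\to p_i$, the vectors $\sqrt t\,(m^i(n_i(t))-X^i)$ converge jointly in law to $W^i(p_i)/p_i$. Also, $tV_i(n_i(t))\to v_i/p_i$. Now use (1) and (4). The limit is nonconstant because $D\not\equiv0$ and $G$ is nondegenerate.

(b) Choose $h$ with $\sum_ip_i\|h^i\|_i^2=1$ and $D(h)=\Lambda(p)$. Stationarity gives (13) with $y=\Lambda(p)p$. Almost surely $\max_{t\le Hb}|n_i(t)-p_it|=o(b)$, which gives (14). Lemma 4 yields the upper bound.

For the rule (10), $T^*>kb$ implies $kb\,J(kb)>k^2$. Moreover, $D(G)\le\Lambda(p)\sum_ip_i\|G^i\|_i^2$, and the last sum has law $\chi^2_r$. By (a),
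$$\Psi(2k+1)\le\limsup_{c\to0}\mathbb P(T^*>kb)\le\mathbb P\Big(\Lambda(p)\chi_r^2\ge k^2-\sum_iv_i/p_i\Big).$$
Hence $\Gamma\ge1/(8\Lambda(p))$.

(c) Taking $y=\Lambda(p)p$ shows that
$$\inf_p\Lambda(p)=\inf\Big\{\sum_iy_i:\ y>0,\ D(z)\le\sum_iy_i\|z^i\|_i^2\text{ for all }z\Big\}.$$
This is the dual of the semidefinite program defining $\overline M$. Both programs are strictly feasible, so their values agree. Clearly $M\le\overline M$.

For the last inequality we use Nesterov's theorem [12]: if $A$ is positive semidefinite and $\zeta$ is a random vector whose coordinates have second moment one, then some sign vector $\varepsilon$ has $\varepsilon^TA\varepsilon\ge\frac2\pi\mathbb E\,\zeta^TA\zeta$.

Let $z$ attain $\overline M$, and take a $\langle\cdot,\cdot\rangle_i$-orthonormal basis $(g_{i\alpha})_\alpha$ of each block. Write $z=\sum_{i,\alpha}\gamma_{i\alpha}\zeta_{i\alpha}g_{i\alpha}$ with constants $\gamma_{i\alpha}$, where $\mathbb E\zeta_{i\alpha}^2=1$ and $\sum_\alpha\gamma_{i\alpha}^2\le1$. Replacing the $\zeta_{i\alpha}$ by any signs gives a vector feasible for (3). Hence $M\ge\frac2\pi\overline M$. ∎

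## V. EVALUATION ON GAUSSIAN NETWORKS

### A. One Shared Scalar

Let $K\ge2$ agents observe one scalar with noise standard deviations $\sigma_1\ge\dots\ge\sigma_K>0$.

**Corollary 1.** *Some strategy with a convergent policy has the optimal exponent if and only if $\sigma_1\ge\sum_{i>1}\sigma_i$ or the $\sigma_i$ can be split into two groups of equal sum.*

*Proof.* Here $D(z)=\big(K\sum_i(z^i)^2-(\sum_iz^i)^2\big)/(K+1)$. By convexity, (3) is attained at $z^i=\pm\sigma_i$, so
$$(K+1)M=K\sum_i\sigma_i^2-\min_{\varepsilon\in\{\pm1\}^K}\Big(\sum_i\varepsilon_i\sigma_i\Big)^2 .$$
For $\overline M$ we may take $\mathbb E(z^i)^2=\sigma_i^2$, since adding independent centered noise does not decrease $\mathbb ED$. By the polygon inequality, the shortest sum of Hilbert space vectors of lengths $\sigma_i$ has length $(\sigma_1-\sum_{i>1}\sigma_i)_+$. Hence
$$(K+1)\overline M=K\sum_i\sigma_i^2-\Big(\sigma_1-\sum_{i>1}\sigma_i\Big)_+^2 .$$
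The infimum of $\Lambda(p)$ is attained at a positive $p$, because $\Lambda(p)\ge\kappa_i/p_i$ and every $\kappa_i>0$. The claim follows by comparing the two formulas. ∎

Deciding whether convergent policies suffice is therefore NP-hard, by reduction from PARTITION. The same mechanism makes exactness of the max-cut relaxation hard to decide [17]. For identical agents, equal proportions are optimal exactly when $K$ is even. For odd $K$, the exponent of $S^*$ is larger by the factor $K^2/(K^2-1)$. With three unit-variance agents, the two exponents are $1/18$ and $1/16$.

The proportions of [1] can be much worse than the best static ones. In this network, the objective in [1, Eq. (17)] is by symmetry a multiple of $\sum_i\sigma_i^2/p_i$, so it selects $p_i\propto\sigma_i$. Take $\sigma_1=1$ and $\sigma_i=K^{-1/2}$ for $i>1$. Then $M\le2$, $p_1\le K^{-1/2}$, and
$$\Lambda(p)\ge\frac{\kappa_1}{p_1}\ge\frac{K-1}{K+1}\sqrt K .$$
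The exponent of $S^*$ is thus at least $\sqrt K/6$ times that of the strategy of [1].

### B. Networks from Graphs

Take a graph with edge weights $\omega_e>0$ and no isolated vertices. Place an agent at each vertex and a parameter on each edge. Let $g^i=(\sqrt{\omega_e})_{e\ni i}$ and $\Sigma_i=g^i(g^i)^T+\epsilon I$. The unit ball of $\|\cdot\|_i$ contains the segment $[-g^i,g^i]$ and shrinks to it as $\epsilon\to0$. Moreover,
$$D(x_1g^1,\dots,x_Kg^K)=\frac13\sum_{e=\{i,k\}}\omega_e(x_i-x_k)^2 .$$
So $M$ tends to $4/3$ times the maximum cut, while $\overline M$ is at least $4/3$ times the value of the Goemans–Williamson relaxation [13].

Feige and Schechtman [14] constructed graphs on which the ratio of the relaxation to the maximum cut approaches $1/\alpha_{\rm GW}=1.1382\ldots$. With Theorem 3(c), the largest gain over convergent policies therefore satisfies
$$1/\alpha_{\rm GW}\le\sup_{\text{networks}}\overline M/M\le\pi/2 .$$

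## VI. CONCLUSION

In regular models with local posteriors, one shared parameter rules out asymptotic pointwise optimality within any constant factor. The optimal tail exponent of the cost is $1/(8M)$. It is attained by the Bickel–Yahav stopping rule with a policy that solves one semidefinite program per round. Convergent policies fall short by exactly the integrality gap $\overline M/M$. These results concern the tail of the cost, and we do not claim that $S^*$ minimizes its mean. The exact supremum of the gap over networks remains open.
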